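\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Lub}{\Lambda_{ub}}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\newcommand{\ton}{t_{\text{on}}}
\newcommand{\tton}{\tilde t_{\text{on}}}
\newcommand{\tip}{\tilde i_p}
\newcommand{\tiv}{\tilde i_v}

\begin{document}

\title{Proving the Cui--Avestruz Stability Criteria for Fixed-Slope Current-Mode Control Using the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interference on the current sensor can drive a current-mode power converter into subharmonic oscillation. Cui and Avestruz studied this effect in a sampled-data model with fixed ramp slopes and no limits on the on time. Using the circle criterion, they showed that the unforced constant off-time loop is globally asymptotically stable when the Lipschitz bound $\Lub$ of the interference is less than half of the rising slope $m_1$. In this paper, we prove their theorem with two elementary inequalities about a single switching cycle. The same argument proves their fixed-frequency criterion $\Lub<(m_1-m_2)/2$, where $m_2$ is the falling slope. The proofs invoke no stability theorem, allow the interference to change from cycle to cycle, and give an explicit exponential rate of convergence.
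\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{eak} current-mode control ends each on interval when the sensed inductor current reaches a command. Interference on the sensor moves this instant, and the resulting current error is carried into the next cycle. A designer needs to know how much interference the loop tolerates before these errors stop decaying.

Cui and Avestruz \cite{PartI} answered this question for an inductor current with fixed rising slope $m_1$ and fixed falling slope $m_2$. Their main theorem \cite[Theorem~1]{PartI} states that the constant off-time loop is globally asymptotically stable if $\Lub<m_1/2$, where $\Lub$ bounds the Lipschitz constant of the interference. Its fixed-frequency counterpart \cite[Theorem~2]{PartI} requires $\Lub<(m_1-m_2)/2$. Neither result restricts the amplitude of the interference or requires its waveform to repeat.

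The proof in \cite{PartI} writes the loop as a Lure system, draws the Nyquist plot of its linear part, and applies the discrete-time circle criterion \cite{Jury1964}. The stability argument itself lies inside that criterion, which is usually derived from the Kalman--Yakubovich--Popov lemma or from Parseval's identity and the small-gain theorem. Related work on these loops also relies on general stability theorems. Slope compensation is treated by the circle criterion \cite{PartII}, low-pass filtering by the small-gain theorem with the $\mathcal L_2$ gain $2/m_1$ of the linear part \cite{Filter}, and voltage-dependent slopes by dissipativity and a linear matrix inequality \cite{LCSS}.

We show that the two criteria need only the triangle inequality. The current errors before and after a cycle are both explicit functions of the on-time error $x$ of that cycle. For constant off-time control, the error before has magnitude at least $(m_1-\Lub)|x|$, and the error after has magnitude at most $\Lub|x|$. If $\Lub<m_1/2$, the error therefore shrinks by a fixed factor in every cycle. No transfer function, operator gain, or sum over the trajectory is involved.

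The closest earlier idea is the classical calculation that follows a current perturbation through one cycle of an interference-free converter \cite{Redl1981,Erickson}. Cui and Avestruz carry out the corresponding calculation for their \emph{linearized} loop, and our decay factors are the magnitudes of their worst-case poles. Our contribution is the observation that these factors bound the nonlinear, time-varying loop directly, so that the circle criterion can be dropped.

Section~\ref{sec:approach} states the model and gives the complete proofs, and Section~\ref{sec:conclusion} summarizes them. The appendices, which the main proofs do not use, cover the asymmetric sectors and the non-strict inequalities that also appear in \cite{PartI}.

\section{Single-Cycle Comparison Approach}\label{sec:approach}

We work with the model of \cite[Section~II-F]{PartI}. The slopes $m_1,m_2>0$ are constant, and no minimum or maximum is imposed on the interval that the comparator terminates. All results below concern this model. Slopes that vary with the output voltage call for different criteria \cite{LCSS}.

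\subsection{Interference}

Let $w_n(t)$ be the interference in cycle $n\ge1$, with $t$ measured from the start of the sensed ramp. We assume only that
\begin{equation}\label{eq:lip}
|w_n(t)-w_n(s)|\le\Lub|t-s|\quad\text{for all } n,\,t,\,s.
\end{equation}
The interference functions of \cite{PartI} have an integrable, band-limited spectrum $W$, with
\begin{equation}\label{eq:fourier}
w(t)=\int W(\omega)e^{j\omega t}\,\mathrm d\omega,\quad
\Lub=\int|\omega W(\omega)|\,\mathrm d\omega .
\end{equation}
These functions and their time shifts satisfy \eqref{eq:lip} because $|e^{j\omega t}-e^{j\omega s}|\le|\omega||t-s|$.

Let $\Ton$ be the steady-state on time, and define
\begin{equation*}
\psi_n(x)\triangleq w_n(\Ton+x)-w_n(\Ton).
\end{equation*}
By \eqref{eq:lip},
\begin{equation}\label{eq:sector}
|\psi_n(x)|\le\Lub|x|.
\end{equation}

\subsection{Dynamical Mapping}\label{sec:map}

With a constant off time $\Toff$, the peak current $i_p$, on time $\ton$, and command $i_c$ satisfy
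\begin{align*}
i_p[n]&=i_p[n-1]-m_2\Toff+m_1\ton[n],\\
i_c[n]&=i_p[n]+w_n(\ton[n]).
\end{align*}
Here $\Ton=m_2\Toff/m_1$. Let $I_p$ be the nominal peak current. The errors $\tip=i_p-I_p$ and $\tton=\ton-\Ton$ obey
\begin{subequations}\label{eq:cot}
\begin{align}
\tip[n]&=\tip[n-1]+m_1\tton[n],\\
u[n]&=\tip[n]+\psi_n(\tton[n]),
\end{align}
\end{subequations}
where $u[n]\triangleq i_c[n]-I_p-w_n(\Ton)$. This is the Lure system of \cite[Theorem~1]{PartI}. Its input $u$ collects the changes in the command and the feedthrough of non-repeating interference. For a constant command $I_c$ and a repeating waveform $w$, the equilibrium is $I_p=I_c-w(\Ton)$, and then $u=0$.

As usual for a Lure system, asymptotic stability refers to zero input. Nonzero inputs are treated in Corollary~\ref{cor:input}.

\begin{definition}
A current control loop is \emph{globally asymptotically stable} if, for $u=0$, the zero solution is Lyapunov stable and every solution converges to it.
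\end{definition}

The loop is well posed whenever $\Lub<m_1$. Indeed, $\tton[n]$ is found by solving $m_1x+\psi_n(x)=u[n]-\tip[n-1]$. By \eqref{eq:lip}, the left side is continuous and has difference quotients at least $m_1-\Lub>0$, so there is exactly one solution.

\subsection{Large-Signal Stability of Constant Off-Time and Constant On-Time Loops}

Theorem~\ref{th:cot} is the main theorem of \cite{PartI}, with a rate added.

\begin{theorem}\label{th:cot}
If $\Lub<m_1/2$, then the loop \eqref{eq:cot} is globally asymptotically stable. For $u=0$ and all $n\ge1$,
\begin{equation*}
|\tip[n]|\le\rho^n|\tip[0]|,\qquad
\rho\triangleq\frac{\Lub}{m_1-\Lub}<1.
\end{equation*}
\end{theorem}

\begin{proof}
Write $x=\tton[n]$. By \eqref{eq:cot} with $u=0$ and by \eqref{eq:sector},
\begin{align}
|\tip[n]|&=|\psi_n(x)|\le\Lub|x|,\label{eq:after}\\
|\tip[n-1]|&=|m_1x+\psi_n(x)|\ge(m_1-\Lub)|x|.\label{eq:before}
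\end{align}
Hence $|\tip[n]|\le\rho\,|\tip[n-1]|$, which gives the stated bound. By \eqref{eq:before}, also $|\tton[n]|\le|\tip[n-1]|/(m_1-\Lub)$. Both errors are thus bounded by fixed multiples of $|\tip[0]|$ and tend to zero.
\end{proof}

Each step uses only the waveform of the present cycle. The waveforms $w_n$ may therefore be unrelated to one another, and may depend on the earlier switching instants.

Reversing the signs of the current, the command, and the interference turns valley control into peak control. This exchanges $m_1$ with $m_2$ and on time with off time, and it preserves \eqref{eq:lip}. We obtain \cite[Corollary~1]{PartI}.

\begin{corollary}
If $\Lub<m_2/2$, then the constant on-time loop is globally asymptotically stable, with decay factor $\Lub/(m_2-\Lub)$.
\end{corollary}

\subsection{Large-Signal Stability of Fixed-Frequency Peak and Valley Loops}

With a fixed period $T$, the off time is $T-\ton[n]$, and $\Ton=m_2T/(m_1+m_2)$. Let $\tiv[n]$ be the deviation of the valley current at the start of cycle $n$ from $I_p-m_1\Ton$. A longer rise now also means a shorter fall, so
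\begin{subequations}\label{eq:ff}
\begin{align}
\tip[n]&=\tiv[n]+m_1\tton[n],\\
\tiv[n+1]&=\tip[n]+m_2\tton[n],\\
u[n]&=\tip[n]+\psi_n(\tton[n]).
\end{align}
\end{subequations}
This is the system of \cite[Theorem~2]{PartI}.\footnote{It agrees with the state-space model and the transfer function given there. One intermediate equation in \cite{PartI} has the opposite sign on $m_2$. The proof below holds for either sign.} It is well posed for $\Lub<m_1$, as in Section~\ref{sec:map}.

\begin{theorem}\label{th:ff}
If $\Lub<(m_1-m_2)/2$, then the loop \eqref{eq:ff} is globally asymptotically stable. For $u=0$ and all $n\ge1$,
\begin{equation*}
|\tiv[n+1]|\le\rho^n|\tiv[1]|,\qquad
\rho\triangleq\frac{m_2+\Lub}{m_1-\Lub}<1.
\end{equation*}
\end{theorem}

\begin{proof}
Write $x=\tton[n]$. By \eqref{eq:ff} with $u=0$ and by \eqref{eq:sector},
\begin{align*}
|\tiv[n+1]|&=|m_2x-\psi_n(x)|\le(m_2+\Lub)|x|,\\
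|\tiv[n]|&=|m_1x+\psi_n(x)|\ge(m_1-\Lub)|x|.
\end{align*}
Hence $|\tiv[n+1]|\le\rho\,|\tiv[n]|$. The other two errors decay with $\tiv$, because $|x|\le|\tiv[n]|/(m_1-\Lub)$ and $|\tip[n]|\le\Lub|x|$.
\end{proof}

The sign reversal used above gives the valley version.

\begin{corollary}
If $\Lub<(m_2-m_1)/2$, then the fixed-frequency valley loop is globally asymptotically stable, with decay factor $(m_1+\Lub)/(m_2-\Lub)$.
\end{corollary}

\subsection{Transient Performance}

In both theorems, $-\rho$ is the worst-case pole $a_{\min}$ that \cite{PartI} finds by linearization. The settling figure $N_w=4/|\ln\rho|$ of \cite{PartI} is therefore a large-signal guarantee. For $u=0$ and $\rho>0$, the current error in each theorem falls to at most $e^{-4}$ times its initial magnitude within $\lceil N_w\rceil$ cycles.

The argument also handles a nonzero input. For constant off-time control, set $\mu=0$ and note that the valley error is $\tiv[n]=\tip[n-1]$. For fixed-frequency control, set $\mu=m_2$. With $x=\tton[n]$, both loops then read
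\begin{subequations}\label{eq:both}
\begin{align}
\tiv[n]-u[n]&=-m_1x-\psi_n(x),\\
\tiv[n+1]-u[n]&=\mu x-\psi_n(x).
\end{align}
\end{subequations}

\begin{corollary}\label{cor:input}
Assume the bound on $\Lub$ in Theorem~\ref{th:cot} or Theorem~\ref{th:ff}, and take the corresponding loop and $\rho$. If $|u[n]|\le U$ for all $n$, then
\begin{equation*}
|\tiv[n+1]|\le\rho^n|\tiv[1]|+\frac{1+\rho}{1-\rho}\,U .
\end{equation*}
\end{corollary}

\begin{proof}
Bounding the right sides of \eqref{eq:both} as before gives $|\tiv[n+1]-u[n]|\le\rho\,|\tiv[n]-u[n]|$. Thus $|\tiv[n+1]|\le\rho\,|\tiv[n]|+(1+\rho)U$, and iteration gives the claim.
\end{proof}

Under assumption \eqref{eq:lip} alone, neither the rates nor the thresholds can be improved. For $w_n(t)=-\Lub t$ and $u=0$, \eqref{eq:both} gives $\tiv[n+1]=-\rho\,\tiv[n]$. At $\Lub=(m_1-\mu)/2$ we have $\rho=1$, and this solution is a sustained period-two subharmonic.

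\section{Conclusion}\label{sec:conclusion}

The large-signal stability criteria of Cui and Avestruz for fixed-slope current control loops follow from comparing the current errors at the two ends of one cycle with the timing error of that cycle. This comparison replaces the circle criterion for constant off-time, constant on-time, and fixed-frequency peak and valley control. It also shows that, under these criteria, the worst-case decay factor of the linearized loop is valid for initial errors of any size.

\appendices

\section{Stability for Asymmetric Sectors}

The circle criterion also admits sectors with an arbitrarily large upper bound, which \cite{PartII} uses for slope compensation. These follow from \eqref{eq:both} by the standard device of regarding a sector nonlinearity as a time-varying gain \cite{Boyd1994}.

\begin{proposition}\label{pr:sector}
In place of \eqref{eq:lip}, assume that $\psi_n(0)=0$ and $\alpha\le\psi_n(x)/x\le\beta$ for all $n$ and all $x\ne0$, where $(\mu-m_1)/2<\alpha\le\beta<\infty$. Then every solution of \eqref{eq:both} with $u=0$ satisfies $|\tiv[n+1]|\le r\,|\tiv[n]|$, where
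\begin{equation*}
r\triangleq\max_{k\in\{\alpha,\beta\}}\left|\frac{k-\mu}{k+m_1}\right|<1 .
\end{equation*}
\end{proposition}

\begin{proof}
In each cycle, $\psi_n(x)=kx$ for some $k\in[\alpha,\beta]$. On this interval, $k+m_1>(m_1+\mu)/2>0$. By \eqref{eq:both},
\begin{equation*}
\tiv[n+1]=\frac{k-\mu}{k+m_1}\,\tiv[n]
=\Bigl(1-\frac{m_1+\mu}{k+m_1}\Bigr)\tiv[n].
\end{equation*}
The multiplier lies in $(-1,1)$ and increases with $k$, so its magnitude is largest at an endpoint.
\end{proof}

A compensation slope $m_s$ adds $m_sx$ to $\psi_n(x)$, which gives the sector $[m_s-\Lub,\,m_s+\Lub]$. For $\mu=0$, the condition of Proposition~\ref{pr:sector} becomes $\Lub<m_1/2+m_s$, the criterion of \cite[Corollary~2]{PartII}.

\section{Stability at the Threshold}

The theorems of \cite{PartI} have strict inequalities, but its design tables allow equality. The example after Corollary~\ref{cor:input} shows that equality needs more than \eqref{eq:lip}. A fixed interference signal of the form \eqref{eq:fourier} is enough.

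\begin{proposition}
Let $w$ and $\Lub$ be given by \eqref{eq:fourier}, and let every $w_n$ be a time shift of $w$. If $\Lub=(m_1-\mu)/2>0$, then the loop \eqref{eq:both} is globally asymptotically stable.
\end{proposition}

\begin{proof}
Define
\begin{equation*}
\delta(x)\triangleq\int|W(\omega)|\bigl(|\omega x|-2|\sin(\omega x/2)|\bigr)\,\mathrm d\omega .
\end{equation*}
The function $y-2|\sin(y/2)|$ is positive and nondecreasing for $y>0$, and $W$ is not almost everywhere zero. Hence $\delta(x)$ is positive for $x\ne0$ and nondecreasing in $|x|$. Because $|e^{j\omega x}-1|=2|\sin(\omega x/2)|$, we have $|\psi_n(x)|\le\Lub|x|-\delta(x)$. For $u=0$ and $x=\tton[n]$, \eqref{eq:both} now gives
\begin{align*}
|\tiv[n]|-|\tiv[n+1]|&\ge(m_1-\mu)|x|-2|\psi_n(x)|\\
&\ge2\delta(x).
\end{align*}
So $|\tiv[n]|$ is nonincreasing and $\sum_n\delta(\tton[n])<\infty$, which forces $\tton[n]\to0$. Stability and convergence of all the errors follow from $(m_1-\Lub)|x|\le|\tiv[n]|\le(m_1+\Lub)|x|$ and $|\tip[n]|\le\Lub|x|$.
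\end{proof}

\end{document}
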